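# A Short Convergence Proof for Stochastic Subset Selection via Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenstein et al. (2025) minimize a black-box set function by running Stochastic Mirror Descent on the parameters of a random subset. For two sampling models, they bound the expected stationarity measure by $O(n^{2.5}/\sqrt T)$. We give a short, self-contained proof for the same algorithm, step sizes and measure, with an arbitrary loss and an arbitrary mirror map. The original entrywise Hessian estimates are replaced by one scalar inequality that covers both models. It gives a weak convexity constant that depends only on the range of the loss and the lower bound on the weights. The bound printed for the fixed-cardinality model needs two corrections. We show that neither can be omitted, and our corrected bound is stronger than the one the original argument yields.

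## 1 Introduction

This paper simplifies the convergence analysis of a stochastic method for the *Subset Selection Problem*

$$\min\{\ell(C): C\subseteq\{1,\dots,n\},\ |C|=k\},\qquad 1\le k<n, \tag{P}$$

where $\ell$ is an arbitrary real-valued set function. Greenstein et al. (2025) draw $C$ from a distribution $D_w$ and study

$$\min_{w\in\mathcal X}\ \big\{f(w):=\mathbb E_{C\sim D_w}[\ell(C)]\big\}.$$

There are two models. Each has a parameter $c>0$ for which $\mathcal X$ is nonempty. The first draws $k$ elements without replacement according to the weights $w$, with

$$\mathcal X=\Big\{w\in\mathbb R^n: w_i\ge c,\ \sum_i w_i=1\Big\}. \tag{$P_k^c$}$$

The second includes each element $i$ independently with probability $w_i$, with

$$\mathcal X=\Big\{w\in[c,1-c]^n:\ \sum_i w_i=k\Big\}. \tag{$P_B^c$}$$

Their main result (Theorem 3.1, stated in full as Theorems 7.1 and 7.2) is a convergence rate for Stochastic Mirror Descent (SMD) in both models. The longest part of its proof establishes weak convexity of $f$. For each model separately, it computes all second partial derivatives by cases, bounds them, and applies diagonal dominance.

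This computation can be avoided, because weak convexity requires only a lower bound on curvature. Once $\min\ell$ is subtracted from the loss, every term that couples two coordinates belongs to a square or to a convex function, and can be discarded. What remains is the inequality $(\ln x)''\ge -c^{-2}$ for $x\ge c$.

**Contribution.**

- We prove weak convexity for both models in a few lines (Lemma 4.1), in place of about four pages of Hessian estimates. The constant improves by a factor of order $nk^2$ for $(P_k^c)$ and of order $n$ for $(P_B^c)$.
- We derive both rates from one inequality (Theorem 6.1). The entire proof, including the SMD analysis, is in Appendices A–C and invokes no external convergence theorem.
- We recover Theorem 7.2 of Greenstein et al. (2025) with its printed constants, and their Theorem 7.1 with two necessary corrections (Remark 6.1).

**Related Work.** The only earlier proof of this theorem that we know is that of Greenstein et al. (2025). It combines their derivative estimates with Corollary 3.1 of Zhang and He (2018).

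Using the Moreau envelope as a potential is an idea of Davis and Drusvyatskiy (2018), which Zhang and He (2018) extended to Bregman divergences. Appendix C is their argument specialized to a differentiable objective, and we claim no novelty for it. Fatkhullin and He (2024) and Jiang et al. (2026) develop this theory further. All of these works take a curvature bound as a hypothesis.

The gradient estimator is the score-function estimator of Williams (1992). Papini et al. (2022) bound the Hessian of an expected reward using both the second moment of the score and the norm of the log-likelihood Hessian. Our curvature bound needs neither estimate.

The closest antecedents of Lemma 4.1 come from policy search. For nonnegative rewards, Furmston and Barber (2012) split the Hessian into a positive semidefinite term and a log-likelihood term. The lower bounds of Dayan and Hinton (1997) and Le Roux (2016) use the same positivity, shifting the rewards when necessary. We combine this device with the observation that the denominators in sampling without replacement also contribute with a favorable sign.

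## 2 Preliminaries

Let $\mathcal C$ be the family of subsets that can be sampled: the $k$-subsets for $(P_k^c)$, and all $2^n$ subsets for $(P_B^c)$. Put

$$G=\max_{\mathcal C}\ell-\min_{\mathcal C}\ell,\qquad M=\max_{\mathcal C}|\ell|.$$

Then $G\le 2M$. We exclude the trivial case $M=0$. The norm $\|\cdot\|$ is Euclidean, and $P$ is the orthogonal projection onto $\{u:\sum_i u_i=0\}$. Differences of points of $\mathcal X$ lie in this subspace.

**Definition 2.1** (Bregman divergence). For a differentiable, 1-strongly convex function $\mu$ on $\mathcal X$, let

$$B(v,w)=\mu(v)-\mu(w)-\langle\nabla\mu(w),v-w\rangle .$$

Strong convexity means that $B(v,w)\ge\frac12\|v-w\|^2$.

**Definition 2.2** (Bregman stationarity measure; Zhang and He, 2018). For $\lambda>0$, let

$$V(w)=\min_{v\in\mathcal X}\big\{f(v)+\lambda^{-1}B(v,w)\big\}.$$

When the minimizer $\hat w$ is unique, set $\Delta_\lambda(w)=\lambda^{-2}\big(B(w,\hat w)+B(\hat w,w)\big)$.

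These definitions immediately give

$$\min_{\mathcal C}\ell\le V(w)\le f(w)\le\max_{\mathcal C}\ell \tag{2.1}$$

and

$$\lambda^2\Delta_\lambda(w)=\langle\nabla\mu(w)-\nabla\mu(\hat w),\,w-\hat w\rangle\ge\|w-\hat w\|^2. \tag{2.2}$$

## 3 Algorithm

We analyze the method of Greenstein et al. (2025) without modification. Superscripts index iterations and subscripts index coordinates. The probability $p_C(w)$ of the subset $C$ is given in Section 4.

> **Algorithm 1: Stochastic Subset Learner**
>
> **Input:** $w^1\in\mathcal X$, a function $\mu$ as in Definition 2.1, and step sizes $\alpha_1,\dots,\alpha_T>0$.
>
> 1. For $t=1,\dots,T$:
>    - draw $C\sim D_{w^t}$ and set $g^t=\ell(C)\,\nabla\ln p_C(w^t)$;
>    - set $w^{t+1}=\operatorname{argmin}_{v\in\mathcal X}\{\alpha_t\langle g^t,v\rangle+B(v,w^t)\}$.
> 2. Independently draw $R$ with $\mathbb P(R=t)=\alpha_t/\sum_{j=1}^T\alpha_j$, and return $w^R$.

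**Theorem 3.1** (convergence rate, informal). *In both models, suitable choices of the step size and of $\rho>0$ give*

$$\mathbb E\big[\Delta_{1/(2\rho)}(w^R)\big]=O\big(n^{2.5}/\sqrt T\big).$$

Section 6 gives the precise statement.

## 4 Probability Distributions over Subsets

We describe each model by its elementary outcomes $\omega$, their probabilities $q_\omega(w)$, and the subsets $C(\omega)$ they produce.

For $(P_k^c)$, an outcome is an ordered tuple $(\omega_1,\dots,\omega_k)$ of distinct elements, and

$$\ln q_\omega(w)=\sum_{i\in C(\omega)}\ln w_i-\sum_{j=2}^k\ln d_j(w),\qquad d_j(w)=1-\sum_{l<j}w_{\omega_l}. \tag{4.1}$$

On $\mathcal X$ we have $d_j(w)\ge w_{\omega_j}\ge c$.

For $(P_B^c)$, an outcome is the subset itself, and

$$\ln q_\omega(w)=\sum_{i\in C(\omega)}\ln w_i+\sum_{i\notin C(\omega)}\ln(1-w_i). \tag{4.2}$$

In both cases $p_C=\sum_{\omega:\,C(\omega)=C}q_\omega$ and $f=\sum_C\ell(C)p_C$. These formulas are smooth in a neighborhood of $\mathcal X$ in $\mathbb R^n$, and all gradients refer to them.

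**Lemma 4.1** (weak convexity). *In both models, all $v,w\in\mathcal X$ satisfy*

$$\langle\nabla f(w)-\nabla f(v),\,w-v\rangle\ge-\frac{G}{c^2}\|w-v\|^2 .$$

In particular, if $\lambda G<c^2$, the objective in Definition 2.2 is strongly convex on the compact convex set $\mathcal X$. Hence $\hat w$ exists and is unique.

## 5 The Stochastic Gradient

Fix $w\in\mathcal X$, draw $C\sim D_w$, and write

$$s=\nabla\ln p_C(w),\qquad g=\ell(C)\,s.$$

This is the estimator in Definition 6.1 of Greenstein et al. (2025). Only its component $Pg$ affects the SMD step.

**Lemma 5.1** (estimator moments). *Let $\sigma^2=k^3/c^2$ for $(P_k^c)$ and $\sigma^2=2n/c$ for $(P_B^c)$. Then*

$$\mathbb E[g]=\nabla f(w),\qquad \mathbb E\|Pg\|^2\le\Big(1-\frac1n\Big)M^2\sigma^2 .$$

## 6 Convergence Results

One inequality covers both models and every step-size sequence.

**Theorem 6.1** (general rate). *Let $\rho>0$ satisfy $\theta:=G/(2\rho c^2)<1$. Then the output of Algorithm 1 satisfies*

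$$\mathbb E\big[\Delta_{1/(2\rho)}(w^R)\big]\le\frac{G+(1-\frac1n)\,\rho M^2\sigma^2\sum_t\alpha_t^2}{(1-\theta)\sum_t\alpha_t}. \tag{6.1}$$

We now insert the parameters of Greenstein et al. (2025). As in their Theorem 5.1, let $\tilde c=(n-k)c$. This is the quantity held fixed as $n$ grows.

**Corollary 6.1** (rates for the two models). *Let $\alpha_t=(n^{2.5}\sqrt T)^{-1}$ and $\kappa=k^2+k-1$.*

*1. For $(P_k^c)$ with $\rho=n\kappa M/c^2$,*

$$\mathbb E\big[\Delta_{1/(2\rho)}(w^R)\big]\le\frac1{\sqrt T}\left(\frac{n\kappa}{n\kappa-1}\,n^{2.5}G+\frac{k^3\kappa M^3}{n^{1.5}c^4}\right). \tag{6.2}$$

*This is at most $2(G+k^5M^3\tilde c^{-4})\,n^{2.5}/\sqrt T$.*

*2. For $(P_B^c)$ with $\rho=nM/c^2$,*

$$\mathbb E\big[\Delta_{1/(2\rho)}(w^R)\big]\le\frac1{\sqrt T}\left(\frac{n}{n-1}\,n^{2.5}G+\frac{2M^3}{\sqrt n\,c^3}\right). \tag{6.3}$$

*This is at most $2(G+M^3\tilde c^{-3})\,n^{2.5}/\sqrt T$.*

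**Remark 6.1** (comparison with the printed constants). Since $n/(n-1)\le2$, (6.3) implies Theorem 7.2 of Greenstein et al. (2025).

Their Theorem 7.1 is printed as (6.2) with $M^2$ in place of $M^3$ and with $1$ in place of $n\kappa/(n\kappa-1)$. However, the substitution into Zhang and He (2018, Corollary 3.1) prescribed by their proof gives

$$\frac2{\sqrt T}\left(n^{2.5}G+\frac{k^3\kappa M^3}{n^{1.5}c^4}\right).$$

Inequality (6.2) improves both of these terms. The next proposition shows that neither feature of the printed version can be restored. It plays no part in the convergence proof.

**Proposition 6.1** (both corrections are needed). *Inequality (6.2) fails in general if $M^3$ is replaced by $M^2$. It also fails, with either power of $M$, if $n\kappa/(n\kappa-1)$ is replaced by $1$.*

**Remark 6.2** (a smaller value of $\rho$). If $G>0$, Theorem 6.1 also allows $\rho=G/c^2$. With $\alpha_t=c/(M\sigma\sqrt T)$, the bound is at most $4GM\sigma/(c\sqrt T)$. For fixed $k$, $\tilde c$ and $M$, this is $O(n^2/\sqrt T)$ in both models. It measures stationarity at a larger proximal parameter than Corollary 6.1 does.

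## 7 Conclusions

The convergence of the Stochastic Subset Learner follows from two properties that are visible in (4.1) and (4.2). The log-probabilities have bounded gradients, and their concave part involves each coordinate at most once. For another sampling distribution, it would likewise suffice to bound the second moment of the score and to bound the curvature of the log-probabilities from below.

## A Proofs of Section 4

*Proof of Lemma 4.1.* Put $u=w-v$. Restrict all functions to the segment $v+\tau u$, $0\le\tau\le1$, and let primes denote derivatives in $\tau$.

In (4.1) and (4.2), each coordinate $i$ contributes at most one term $\ln w_i$ or $\ln(1-w_i)$, whose second derivative is at least $-u_i^2/c^2$. The remaining terms $-\ln d_j$ are convex, because $d_j$ is positive and affine. Hence

$$\frac{q_\omega''}{q_\omega}=(\ln q_\omega)''+\big((\ln q_\omega)'\big)^2\ge-\frac{\|u\|^2}{c^2}.$$

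Since $\sum_\omega q_\omega=1$ along the segment, subtracting a constant from $\ell$ does not change $f''$. Using $0\le\ell-\min\ell\le G$, we obtain

$$f''=\sum_\omega\big(\ell(C(\omega))-\min\ell\big)\,q_\omega''\ \ge\ -\frac{G\|u\|^2}{c^2}.$$

Integrating over $[0,1]$ proves the lemma. $\square$

## B Proofs of Section 5

*Proof of Lemma 5.1.* First, $\mathbb E[g]=\sum_C\ell(C)\nabla p_C(w)=\nabla f(w)$.

For $(P_k^c)$, formula (4.1) shows that $\partial_i\ln q_\omega=0$ when $i\notin C(\omega)$. Otherwise $\partial_i\ln q_\omega$ is $1/w_i$ plus at most $k-1$ terms $1/d_j$, so it lies in $[0,k/c]$. The convex combination

$$s=\sum_{\omega:\,C(\omega)=C}\frac{q_\omega}{p_C}\,\nabla\ln q_\omega$$

therefore has at most $k$ nonzero coordinates, all in $[0,k/c]$.

For $(P_B^c)$, the coordinate $s_i$ equals $1/w_i$ with probability $w_i$, and $-1/(1-w_i)$ otherwise. These coordinates are independent and centered, with variances $1/(w_i(1-w_i))\le2/c$.

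Thus in both models $\mathbb E\|s\|^2\le\sigma^2$ and $\mathbb E[s_is_j]\ge0$ for all $i,j$. Consequently,

$$\mathbb E\|Ps\|^2=\mathbb E\|s\|^2-\frac1n\,\mathbb E\Big(\sum_i s_i\Big)^2\le\Big(1-\frac1n\Big)\sigma^2 .$$

Finally, $\|Pg\|\le M\|Ps\|$. $\square$

## C Proofs of Section 6

*Proof of Theorem 6.1.* Set $\lambda=1/(2\rho)$, so that $\theta=\lambda G/c^2$. Fix $t$ and write $w,w^+,g,\alpha$ for $w^t,w^{t+1},g^t,\alpha_t$.

The first-order optimality condition for $\hat w$, tested at $w$, together with (2.2), gives $\langle\nabla f(\hat w),w-\hat w\rangle\ge\lambda\Delta_\lambda(w)$. By Lemma 4.1 and (2.2),

$$\langle\nabla f(w),w-\hat w\rangle\ge\lambda\Delta_\lambda(w)-\frac G{c^2}\|w-\hat w\|^2\ge\lambda(1-\theta)\Delta_\lambda(w). \tag{C.1}$$

Next, use $\hat w$ as a candidate in the minimum defining $V(w^+)$:

$$\begin{aligned}
\lambda\big(V(w^+)-V(w)\big)&\le B(\hat w,w^+)-B(\hat w,w)\\
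&=\langle\nabla\mu(w)-\nabla\mu(w^+),\,\hat w-w^+\rangle-B(w^+,w)\\
&\le\alpha\langle g,\hat w-w^+\rangle-\tfrac12\|w-w^+\|^2\\
&\le\alpha\langle g,\hat w-w\rangle+\tfrac12\alpha^2\|Pg\|^2 .
\end{aligned}$$

The second line expands the definition of $B$. The third uses the optimality condition for $w^+$, tested at $\hat w$, and the strong convexity of $\mu$. The fourth is Young's inequality applied to $\alpha\langle g,w-w^+\rangle=\langle\alpha Pg,w-w^+\rangle$.

Condition on $w^t$ and apply Lemma 5.1 and (C.1). After dividing by $\lambda$ and taking total expectations, we have

$$(1-\theta)\,\alpha_t\,\mathbb E\,\Delta_\lambda(w^t)\le\mathbb E\,V(w^t)-\mathbb E\,V(w^{t+1})+\Big(1-\frac1n\Big)\rho M^2\sigma^2\alpha_t^2 .$$

Sum over $t$. By (2.1), the terms involving $V$ telescope to at most $G$. Dividing by $(1-\theta)\sum_t\alpha_t$ gives (6.1). $\square$

*Proof of Corollary 6.1 and Theorem 3.1.* Since $G\le2M$, we have $\theta\le1/(n\kappa)$ in the first model and $\theta\le1/n$ in the second. In both cases $1-1/n\le1-\theta$, so (6.1) gives

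$$\mathbb E\big[\Delta_{1/(2\rho)}(w^R)\big]\le\frac1{\sqrt T}\left(\frac{n^{2.5}G}{1-\theta}+\frac{\rho M^2\sigma^2}{n^{2.5}}\right).$$

Substituting $\rho$ and $\sigma^2$ yields (6.2) and (6.3). The simplified bounds follow from $1/c\le n/\tilde c$ and $\kappa\le2k^2$. $\square$

## D Counterexamples to the Printed Constants

This appendix proves Proposition 6.1. Throughout, $\alpha=(n^{2.5}\sqrt T)^{-1}$ and $\lambda=1/(2\rho)$.

### D.1 The power of $M$

Take $n=2$, $k=1$, $c=1/4$ and $\mu=\frac12\|\cdot\|^2$. Let $\ell(\{1\})=M/2$ and $\ell(\{2\})=M$, where $M=2/\alpha=\sqrt{128\,T}$. Start at $v=(1/4,3/4)$.

Each iteration draws $\{1\}$ with probability at least $1/4$. In that event, the step lowers $w_1$ by $1/(2w_1)\ge2/3$ before clipping it to $[1/4,3/4]$, so the next iterate is $v$. Hence $\mathbb P(w^R=v)\ge1/4$.

Here $\rho=32M$ and $\hat v=v+(1,-1)/256$, so $\Delta_\lambda(v)=M^2/8$. Therefore $\mathbb E\,\Delta_\lambda(w^R)\ge M^2/32=4T$. With $M^2$ in place of $M^3$, the right side of (6.2) is $O(\sqrt T)$, which is smaller for large $T$. $\square$

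### D.2 The leading coefficient

**The instance.** Take $n=3$ and $k=2$. Let $\ell(\{1,2\})=M$, and let $\ell=0$ on the other pairs. Fix $K\ge2$ and set $\mu(w)=\frac32(w_2^2+K^2w_3^2)$. This function is 1-strongly convex on $\mathcal X$, because $\|u\|^2\le3(u_2^2+u_3^2)$ whenever $\sum_i u_i=0$.

Use the coordinates $z=(x,y)=(w_2,w_3)/c$ and start at $(K,1)$. Gradients, inner products and the projection $\Pi$ onto the feasible set now refer to the norm $|z|^2=x^2+K^2y^2$. We have $f=MF_c$, where

$$F_c(z)=(1-cx-cy)\Big(\frac{x}{x+y}+\frac{cx}{1-cx}\Big).$$

With $h=\alpha M/(3c^2)$, Algorithm 1 becomes

$$z^{t+1}=\Pi\big(z^t-h\,\mathbf 1_{\{C=\{1,2\}\}}\nabla\ln F_c(z^t)\big).$$

Since $\rho=15M/c^2$, we have $V=MV_c$, where $V_c(z)=\min_{z'}\{F_c(z')+45|z'-z|^2\}$ over feasible $z'$. Its minimizer satisfies $|\hat z-z|\le1$, because $0\le F_c\le1$. Put $a_c(z)=90(z-\hat z)$, so that $\alpha\Delta_\lambda=Mh|a_c|^2$.

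Fix $S>0$, set $c=T^{-1/8}$, and choose $M$ so that $h=S/T$. Then $M\to0$ and $Mc^{-4}\to0$ as $T\to\infty$. With leading coefficient $1$ and either power of $M$, inequality (6.2) would imply

$$h\sum_{t=1}^T\mathbb E\,|a_c(z^t)|^2\le1+o(1). \tag{D.1}$$

**The limit $T\to\infty$.** On bounded subsets of $[1,\infty)^2$, the function $F_c$ and its derivatives converge uniformly to those of $F_0=x/(x+y)$. By Lemma 4.1, $F_c+\frac32|\cdot|^2$ is convex, and hence so is $F_0+\frac32|\cdot|^2$. The limiting proximal point is therefore unique, and $a_c\to a:=a_0$ locally uniformly. Moreover, $V_0$ is continuously differentiable with $\nabla V_0=a$, by the gradient formula for the Moreau envelope (Davis and Drusvyatskiy, 2018, Equation 1.3).

The partial derivatives of $\ln F_c$ are $c(s_2-s_1)$ and $c(s_3-s_1)$, which lie in $[-2,2]$ by Appendix B. The iterates thus remain in a bounded set independent of $T$. For large $T$, the constraint $w_1\ge c$ is inactive there, and $\Pi$ only clips each coordinate from below at $1$.

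The iterates are then obtained by reflecting the partial sums of the increments at $1$. This reflection is 2-Lipschitz in the supremum norm. By Doob's inequality, the martingale part of the partial sums is uniformly $O(h\sqrt T)=o(1)$ in probability. Since $\nabla F_0$ is Lipschitz, Gronwall's inequality shows that the iterates, placed at times $(t-1)h$, converge uniformly in probability to the reflected flow

$$\dot z=-b,\qquad b=\Big(\frac{y\,\mathbf 1_{\{x>1\}}}{(x+y)^2},\ -\frac{x}{K^2(x+y)^2}\Big),\qquad z(0)=(K,1).$$

By bounded convergence, (D.1) gives $\int_0^S|a|^2\le1$ along this flow. Since $S$ is arbitrary, $\int_0^\infty|a|^2\le1$.

**The contradiction.** Along the flow, $\dot F_0=-|b|^2$ and $\dot V_0=-\langle a,b\rangle$ almost everywhere. Also $1\le x\le K$ and $y\to\infty$, so $0\le V_0\le F_0\to0$. Integrating $|a|^2=2\langle a,b\rangle-|b|^2+|a-b|^2$ gives

$$\int_0^\infty|a|^2=2V_0(K,1)-F_0(K,1)+\int_0^\infty|a-b|^2 .$$

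The bound $|\hat z-z|\le1$ implies $V_0(K,1)\ge(K-1)/(K+1)$. The first two terms on the right therefore total at least $1-3/(K+1)$.

While $x>1$, the quantity $x^2+K^2y^2=2K^2$ is conserved. Hence $1\le y\le\sqrt2$ during this phase, and $x$ reaches $1$ in finite time. When $1<x\le1+1/2880$, the first coordinates of $a$ and $b$ satisfy

$$a_x\le90(x-1)\le\tfrac1{32},\qquad \tfrac1{16}\le b_x\le1 .$$

The flow spends time at least $1/2880$ in this range. Thus

$$\int_0^\infty|a|^2\ge1-\frac3{K+1}+\frac1{2880\cdot32^2},$$

which exceeds $1$ for large $K$. $\square$
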